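# Comparing Opinion Intervals with Clusters in Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The conflicts in a social network can be explained by splitting its users into clusters, or by giving each user an interval of acceptable opinions. Intervals are known to be more expressive. In this paper, we ask by how much: if $k$ intervals explain every edge of a signed graph, what fraction of the edges can a clustering explain? We show that the worst-case answer is $\frac12+\Theta(1/\log^{3/2}k)$, and we determine how it depends on the number of distinct interval lengths. In contrast, four fixed intervals already guarantee $\frac12+\Theta(1/\log k)$, and such an assignment can be found in polynomial time. Using the recent Unique Games Theorem, we further show that efficient algorithms cannot improve this order with any number of intervals, and that the optimal guarantee with $d$-dimensional balls is $\frac12+\Theta(\min\{1,\sqrt d/\log k\})$.

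## 1 Introduction

Signed graphs record which members of a network get along and which are in conflict. They are commonly summarized by CORRELATION CLUSTERING [1], which seeks a partition with positive edges inside the parts and negative edges between them.

Clusters force friendship to be transitive. To remove this restriction, Blohm, Chen, Gionis and Neumann [3] introduced BEST INTERVAL APPROXIMATION. Here each vertex receives an *opinion interval*, whose length models its tolerance. Positive edges ask for intersecting intervals and negative edges for disjoint ones. They separate the two models by a triangle. They also find that a fixed chain of eight intervals fits real networks better than the clusterings computed by leading heuristics.

This raises a quantitative question. A random bipartition satisfies half of the edges of any signed graph. How much more can a clustering recover when the graph really is generated by intervals? And is there a mathematical reason why a few overlapping intervals should beat arbitrarily many clusters?

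**Our results.** First, we answer the former question up to constant factors in the advantage over $\frac12$. For $k$ intervals with $s$ distinct lengths, the guarantee of the best clustering is
$$\frac12+\Theta\left(\frac{1}{\log k\cdot\sqrt{\min\{s,\log k\}}}\right).$$
Thus the positions of the intervals cost a factor $\log k$, and differences in tolerance cost a further factor of up to $\sqrt{\log k}$.

Second, we show that a single non-transitive overlap removes the second factor. In particular, for large $k$, the chain used in [3] has a better worst-case guarantee than optimal clusterings with any number of clusters.

Third, we show that this guarantee has the best order achievable in polynomial time, and we determine the gain from additional opinion dimensions. It follows that the trivial $\frac12$-approximation for BEST INTERVAL APPROXIMATION is optimal. Only these hardness statements rely on the Unique Games Theorem [17].

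**Related work.** Blohm et al. [3] prove NP-hardness with instances in which at most one edge must be violated, and they give a PTAS for complete graphs and fixed $k$. We know of no earlier constant-factor hardness, or ratio above $\frac12$, for their agreement objective on general graphs. CORRELATION CLUSTERING has a $0.7666$-approximation [20].

The closest quantitative results concern the $k\times k$ greater-than matrix, whose margin and discrepancy are $\Theta(1/\log k)$ [6, 13, 19]. They yield an upper bound of $O(1/\log k)$ on the advantage of clusterings, and we reuse their harmonic weights. Our first result shows that this bound is tight for unit intervals but not for general ones.

Neyshabur, Makarychev and Srebro [15] relate random clusterings to embeddings and show that asymmetric embeddings can be much stronger than symmetric ones. Their separating pattern is complete bipartite, which intervals cannot produce. Bhattacharjee and Dasgupta [2] study embeddings with a margin for general relations. In these terms, we determine the worst-case symmetric margin of interval graphs.

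Logarithmic advantages also occur for maximum acyclic subgraph [4], and Guruswami et al. [9] turned this phenomenon into approximation resistance. Our reduction follows this idea and the long-code framework of [12, 18]. Obtaining the tight dependence on $k$ and $d$ requires a test specific to intervals and a different soundness analysis.

**Preliminaries.** Signed graphs $G=(V,E^+\cup E^-)$ are simple, have at least one edge, and need not be complete. Intervals are closed and bounded.

A *predictor* is a symmetric map $B:V\times V\to\{0,1\}$. It satisfies a positive edge $uv$ if $B(u,v)=1$ and a negative edge if $B(u,v)=0$. Its *value* is the fraction of satisfied edges. Assigning sets to the vertices defines the predictor "the two sets intersect", and clusterings are a special case.

The *VC dimension* of a 0/1 matrix is that of its family of rows. It is at most $1$ for clusterings, $2d$ for boxes in $\mathbb R^d$, and $d+3$ for balls in $\mathbb R^d$. Unless indicated otherwise, norms of functions are $L^2$ norms under a probability measure.

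## 2 Problem Definition and Theoretical Results

Let $\mathsf{CC}(G)$ be the best value of a clustering. Let $\mathsf{OPT}_{k,s}(G)$ be the best value achievable with at most $k$ distinct intervals of at most $s$ distinct lengths, and write $\mathsf{OPT}_k=\mathsf{OPT}_{k,k}$. Throughout, $k\ge2$.

**Problem 2.1.** Determine $\rho(k,s)=\inf_G \mathsf{CC}(G)/\mathsf{OPT}_{k,s}(G)$.

The clustering may use any number of clusters and any amount of computation. Hence $\rho(k,s)$ compares the two models themselves.

### 2.1 The guarantee of clusterings

Our main result is as follows.

**Theorem 2.2.** *For all $k\ge2$ and $s\ge1$,*
$$\rho(k,s)=\frac12+\Theta\left(\frac{1}{\log k\cdot\sqrt{\min\{s,\log k\}}}\right).$$
*Three clusters suffice for the lower bound. The upper bound holds on graphs with $\mathsf{OPT}_{k,s}(G)=1$ and $k^{O(1)}$ vertices.*

In particular, every $n$-vertex graph with a conflict-free interval representation has a clustering of value $\frac12+\Omega(\log^{-3/2}n)$, and this order is optimal.

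We prove the theorem in Appendix B. The task is equivalent to mapping intervals to unit vectors so that a threshold on inner products detects intersection with a large margin. For the upper bound, a martingale argument shows that $r$ levels of nested intervals force the vectors of nearby short intervals to have variance $O(1/r)$. Only this variance is left for encoding their order, which costs another factor $\log k$. The construction matches both losses by exactly cancelling the inner products caused by shared location.

### 2.2 The value of a single overlap

The heuristics of [3] assign vertices to a fixed finite family $H$ of intervals. Write $\mathsf{OPT}_H(G)$ for the best value of such an assignment. We call $H$ *mixed* if it contains three pairwise disjoint intervals, and also two disjoint intervals that both meet a third. Examples are $\{[0,1],[1,2],[2,3],[4,5]\}$ and the chain $[0,1],\dots,[7,8]$ from [3].

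**Theorem 2.3.** *For every fixed mixed family $H$,*
$$\inf_G \mathsf{OPT}_H(G)/\mathsf{OPT}_k(G)=\tfrac12+\Theta(1/\log k).$$
*A randomized polynomial-time algorithm achieves the lower bound in expectation.*

Both conditions on $H$ are needed. Without the second, $H$ only produces clusterings. Without the first, Mantel's theorem limits its value on the all-negative $K_k$ to $\frac12+O(1/k)$.

The algorithm, given in Appendix C, assigns two vectors to each vertex and randomly decides which one to use. The overlap is what makes it possible to round such an asymmetric solution.

### 2.3 Computational hardness and higher dimensions

Next, we allow the algorithm arbitrarily many opinion ranges in $d$ dimensions. Note that the balls in $\mathbb R^1$ are exactly the intervals.

**Theorem 2.4.** *The following hold with absolute implied constants.*

1. *Given $G$, $k$ and $d$, a randomized polynomial-time algorithm assigns balls in $\mathbb R^d$ with expected value at least $\left(\frac12+\Omega(\min\{1,\sqrt d/\log k\})\right)\mathsf{OPT}_k(G)$.*
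2. *For all fixed $k$ and $d\ge1$, there is a polynomial-time reduction from 3SAT to signed graphs with the following properties. Satisfiable formulas give $\mathsf{OPT}_k(G)\ge1-O(k^{-1/4})$. For unsatisfiable formulas, every predictor of VC dimension at most $d$ has value at most $\frac12+O(\sqrt d/\log k)$.*

Part 2 uses the recent preprint [17]. Independently of that preprint, it holds under the Unique Games Conjecture. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, our theorems have three consequences:

- BEST INTERVAL APPROXIMATION has no $(\frac12+\varepsilon)$-approximation for any fixed $\varepsilon>0$.
- With a fixed number $k\ge4$ of intervals, its optimal approximation ratio is $\frac12+\Theta(1/\log k)$.
- A constant advantage requires $\Theta(\log^2k)$ dimensions with balls, even though the benchmark is one-dimensional.

We prove Part 2 in Appendix D. The test places a point just inside or just outside a random end of an interval. The unused end provides a constant amount of noise at no cost in completeness.

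## 3 Conclusion

We determined how much of an interval explanation is retained by clusterings, by fixed overlap structures, and by efficient algorithms. These are worst-case results and make no claim about typical networks.

Several questions remain. First, what is the corresponding ratio on complete signed graphs? Second, does Theorem 2.4(2) hold at the same rate for conflict-free instances? Third, our hardness result covers $d$-dimensional boxes, but our matching algorithm uses balls. We do not know the right dependence on $d$ for boxes.

## A Two Basic Tools

Fix an integer $T\ge2$ and let $M=T^2$. Choose $a\in\mathbb Z_M=\{0,\dots,M-1\}$ uniformly. Independently choose $t\in\{1,\dots,T\}$ with probability proportional to $1/t$. We say that $(a,t)$ *wraps* if $a-t<0$ or $a+t\ge M$, which has probability at most $2/T$.

For a vector-valued function $f$ on $\mathbb Z_M$, set
$$(Wf)(a)=\mathbb E_t[f(a-t)-f(a+t)].$$
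The following is a form of Hilbert's inequality.

**Lemma A.1.** $\|Wf\|\le O(1/\log T)\,\|f\|$.

*Proof.* The operator $W$ is a convolution. Its Fourier multipliers have absolute value $2\left|\sum_{t\le T}\sin(t\omega)/t\right|/\sum_{t\le T}1/t$. The partial sums of $\sum_t\sin(t\omega)/t$ are uniformly bounded. ∎

Next, we show how to remove edge weights. We use Haussler's theorem [10]: under any probability measure and for $0<\zeta\le1$, a family of VC dimension at most $d$ has a $\zeta$-net in $L^2$ of size at most
$$(C/\zeta)^{2d},\tag{1}$$
where $C$ is an absolute constant.

**Lemma A.2.** *Fix $d$. Let $G$ have non-negative integer weights $w^+(uv)$ and $w^-(uv)$, given in unary. In time polynomial in the input size and $1/\varepsilon$, we can construct a simple signed graph $G'$ on copies of the vertices of $G$ such that:*

1. *Extending a predictor of $G$ to the copies loses at most $\varepsilon$ in value, and preserves value $1$.*
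2. *Every predictor of $G'$ of VC dimension at most $d$ can be restricted to one copy of each vertex, giving a predictor of $G$ whose value is smaller by at most $\varepsilon$.*

*Proof.* Take a prime $p\ge C$ that exceeds every $w^+(uv)+w^-(uv)$ and a large multiple of $1/\varepsilon$. For each pair, choose disjoint sets $A^\pm_{uv}\subseteq\mathbb F_p$ of sizes $w^\pm(uv)$. On $V\times\mathbb F_p^{12d}$, join $(u,z)$ and $(v,z')$ with sign $\pm$ if $\langle z,z'\rangle\in A^\pm_{uv}$.

Let $B(z,z')$ be a 0/1 matrix of VC dimension at most $d$. By (1), after changing at most a $p^{-2}$ fraction of its entries, it is a disjoint union of at most $p^{4d}$ rectangles. For a nontrivial additive character $\chi$, the matrix $\chi(\langle z,z'\rangle)$ has orthogonal rows, so its correlation with any rectangle is at most $p^{-6d}$. Hence $|\mathbb E[B\,\chi(\langle z,z'\rangle)]|\le2p^{-2}$. Fourier inversion gives, for every $c\in\mathbb F_p$,
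$$\left|p\,\mathbb E[B\cdot\mathbb 1(\langle z,z'\rangle=c)]-\mathbb EB\right|\le2/p.$$

Apply this, for each pair $uv$, to the predictor, its complement, and the all-ones matrix. It follows that the value on $G'$ is within $O(1/p)$ of the expected value on $G$ when the copies are chosen uniformly and independently. This gives both estimates. Finally, every edge of $G'$ copies an edge of $G$ of the same sign, so value $1$ is preserved. ∎

## B The Guarantee of Clusterings

A *$\gamma$-embedding* of a family of intervals, for $\gamma>0$, consists of unit vectors $\varphi(I)$ and a threshold $\theta\in[0,1]$. We require $\langle\varphi(I),\varphi(J)\rangle\ge\theta+\gamma$ if $I\cap J\neq\emptyset$, and $\langle\varphi(I),\varphi(J)\rangle\le\theta-\gamma$ otherwise.

### B.1 Construction

**Proposition B.1.** *Any $k$ intervals with at most $s$ lengths have a $\gamma$-embedding with $\gamma=\Omega\big(1/(\log k\sqrt{\min\{s,\log k\}})\big)$.*

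*Proof.* Enlarge all intervals by the same tiny amount, so that intersecting intervals share a segment and disjoint ones stay disjoint. Let $r=\min\{2s,\lceil\log_2(k+1)\rceil\}$.

*Walls and gaps.* We cut the line in rounds. The only *gap* of level $0$ is $\mathbb R$. In each gap $Y$ of level $i$, we choose some interval endpoints as *walls*. The remaining open pieces of $Y$ are the gaps of level $i+1$. We require:

- (a) If intervals $I,J\subset Y$ intersect, then $I\cup J$ contains at most one of the walls chosen in $Y$. This includes the case $I=J$.
- (b) No interval lies in a gap of level $r$.

If $r=\lceil\log_2(k+1)\rceil$, choose a single wall at a median left endpoint of the intervals in $Y$. Each new gap contains at most half of them.

If $r=2s$, let $\ell$ be the largest length of an interval in $Y$. Scanning from the left, repeatedly select the right endpoint of the first length-$\ell$ interval in $Y$ that contains no selected point. Consecutive selected points are more than $\ell$ apart. Use the odd-numbered points as walls in this round, and the even-numbered points in the next. In the first round the walls are more than $2\ell$ apart, and in the second each gap receives at most one wall. So (a) holds, and every two rounds eliminate a length.

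In one final round, all remaining endpoints become walls. This leaves at most $2k+1$ open *cells*.

*Blocks.* We carry out these cuts one at a time, obtaining a binary tree of open intervals called *blocks*. By [7], for positive weights $w_1,\dots,w_m$ there is an order-preserving binary tree in which leaf $j$ has depth at most $\log_2(\sum_lw_l/w_j)+2$. Use such a tree in each gap, weighting its subgaps by their numbers of cells. The logarithms telescope, so the whole tree has $N=O(\log k+r)=O(\log k)$ levels.

For an interval $I$, let $Y_0(I)\supseteq\dots\supseteq Y_{i(I)}(I)$ be the gaps containing it. By (b), $i(I)\le r-1$. Let $g(I)$ be the unique wall chosen in $Y_{i(I)}(I)$ that lies in $I$. The block that is split at $g(I)$ is the smallest block containing $I$, and we call it $\operatorname{top}(I)$. Let $n(I)\le N$ be the number of blocks containing $I$.

Let $\mathcal D(I)$ consist of the root and the blocks that meet $I$ and whose parent is not contained in $I$. Such a parent contains an endpoint of $I$, so $|\mathcal D(I)|\le4N$.

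*Vectors.* Below, all $e_D,e_D^-,e_D^+$ and $f_{j,x}$ are orthonormal. Put
$$\alpha=N^{-1/2},\qquad\beta=(rN)^{-1/2},\qquad t_I=3-\frac{n(I)}N-\frac{2i(I)}r\in[2/r,3].$$
Define
$$u(I)=\beta\sum_{D\supseteq I}e_D+\frac1r\sum_{j=1}^{i(I)}\big(f_{j,\inf Y_j(I)}+f_{j,\sup Y_j(I)}\big)+t_I\,f_{i(I)+1,\,g(I)},$$
where $D$ ranges over blocks. Also define $v(I)$ as $\alpha$ times the sum, over $D\in\mathcal D(I)$, of the following vectors: $e_D$ if $D\subseteq I$; $e_D^-$ if $I$ contains an initial segment of $D$; and $e_D^+$ if $I$ contains a final segment of $D$.

First, we claim that
$$\langle u(I),u(J)\rangle\le3/r\ \text{ if }I\cap J=\emptyset,\qquad\langle u(I),u(J)\rangle\ge3/r\ \text{ otherwise.}\tag{2}$$
Assume $i=i(I)\le i(J)$. If $g(I)\ne g(J)$, which holds for disjoint intervals, then the three terms of $u(I)$ contribute at most
$$\beta^2n(I)+2i/r^2+t_I/r=3/r.\tag{3}$$
Now suppose that $I$ and $J$ intersect, so $Y_i(I)=Y_i(J)$.

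- If $i(J)=i$, then $g(I)=g(J)$ by (a). The inner product is then the left side of (3), with $t_I/r$ replaced by $t_I^2\ge t_I/r$.
- If $i(J)>i$, then $I$ meets $Y_{i+1}(J)$ without being contained in it. So $g(I)$ is an endpoint of this gap, and $J\subset Y_{i+1}(J)\subset\operatorname{top}(I)$. All three bounds in (3) are then attained.

This proves (2).

Second, consider the terms of $\langle u(I)+v(I),u(J)+v(J)\rangle$ that involve $v$. They are non-negative. They vanish if $I\cap J=\emptyset$, because any shared coordinate certifies an intersection.

If $I$ and $J$ intersect, some cell lies in both. Let $D$ be the largest block containing this cell that lies in $I$ or in $J$, say $D\subseteq I$. Then $D\in\mathcal D(I)\cap\mathcal D(J)$. If $J\subset D$, we get $\langle v(I),u(J)\rangle\ge\alpha\beta$. Otherwise $J$ contains an initial or final segment of $D$, and $\langle v(I),v(J)\rangle\ge\alpha^2\ge\alpha\beta$.

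Thus the vectors $u+v$ have inner products at most $3/r$ on disjoint pairs and at least $3/r+\alpha\beta$ on intersecting pairs. Their squared norms are at most $(1+\sqrt{12})^2+11<32$. Pad each to squared norm $32$ with a private coordinate, and normalize. This gives $\gamma=\alpha\beta/64=1/(64N\sqrt r)$. ∎

### B.2 Structural lemmas

Fix integers $1\le r\le h$ and let $n=r+3h$. The family $\mathcal F_{r,h}$ consists of:

- the dyadic subintervals of $[0,1)$ of depths $1,\dots,r$;
- those of depth $n$, which we call *leaves*;
- the *probes* $[x-2^{-r},x)$, for all multiples $x\in(0,1]$ of $2^{-(r+2h)}$.

It has $r+1$ lengths and at most $3\cdot2^{4h}$ members. Shrinking all members by the same tiny amount turns them into closed intervals with the same intersections.

Consider a $\gamma$-embedding of $\mathcal F_{r,h}$. Let $D_j$ be the dyadic interval of depth $j$ containing a uniformly random point, and set
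$$m_j=\mathbb E[\varphi(D_n)\mid D_j],\qquad Z_j=\theta-\|m_j\|^2,\qquad\delta_j=\|m_j-m_{j-1}\|.$$
Martingale increments are orthogonal, so $\delta_j^2=Z_{j-1}-Z_j$ for $j\ge1$. We also put $\delta_0=1$ and $q=2^{-1/2}$.

Two independent depth-$i$ subintervals of $D_j$ coincide with probability $2^{j-i}$ and are otherwise disjoint. Hence
$$\big\|\mathbb E[\varphi(D_i)\mid D_j]\big\|^2\le\theta+2^{j-i}\qquad\text{for }i\in\{1,\dots,r,n\}\text{ and }j\le i.\tag{4}$$

The next lemma says that the martingale must keep moving as long as the slack $Z_i$ is large.

**Lemma B.2.** *For $0\le i\le r$, it holds that $Z_i\le2\sum_{l=0}^iq^{i-l}\delta_l$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$ and $j\le i$, let $X_j=\mathbb E[\varphi(D_i)\mid D_j]$ and
$$A_j=2\,\mathbb E\langle X_j,m_j\rangle-\|m_j\|^2-\theta=\|X_j\|^2-\theta-\|X_j-m_j\|^2.$$
By (4), $A_0\le2^{-i}$. Since $D_n\subset D_i$, we have $\mathbb E\langle X_i,m_i\rangle\ge\theta$, and so $A_i\ge Z_i$.

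Write $A^+$ and $A^-$ for positive and negative parts. By (4) and $\|X_{l-1}\|^2\ge\theta+A_{l-1}$,
$$\|X_l-X_{l-1}\|^2=\|X_l\|^2-\|X_{l-1}\|^2\le2^{l-i}+A_{l-1}^-.$$
Orthogonality of increments and Cauchy–Schwarz now give
$$A_l-A_{l-1}\le2\delta_l\Big(q^{i-l}+\sqrt{A_{l-1}^-}\Big)-\delta_l^2\le2q^{i-l}\delta_l+A_{l-1}^-.$$
Thus $A_l^+\le A_{l-1}^++2q^{i-l}\delta_l$. Summing over $l=1,\dots,i$ and using $2^{-i}\le2q^i\delta_0$ proves the claim. ∎

**Lemma B.3.** $\|m_{r+2h}-m_r\|^2\le111/r$.

*Proof.* The left side equals $Z_r-Z_{r+2h}$, and $Z_{r+2h}\ge-2^{-h}\ge-1/r$ by (4). So it suffices to show $Z_r\le110/r$. We may assume $Z_r>0$, and hence $Z_i>0$ for all $i\le r$.

Let $S_i=\sum_{l=0}^iq^{i-l}\delta_l^2$ and $\Phi_i=Z_i+S_i$. Then $\Phi_0\le2$ and $\Phi_{i+1}=\Phi_i-(1-q)S_i$. In particular, $S_i\le2$ for $i\le r$.

Lemma B.2 and Cauchy–Schwarz give $Z_i^2\le4S_i/(1-q)\le14S_i$. Therefore $\Phi_i^2\le2Z_i^2+2S_i^2\le32S_i$, and
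$$\Phi_{i+1}\le\Phi_i-\Phi_i^2/110.$$
It follows that $1/\Phi_{i+1}\ge1/\Phi_i+1/110$ for $i<r$, so $Z_r\le\Phi_r\le110/r$. ∎

**Lemma B.4.** $\gamma=O(1/(h\sqrt r))$.

*Proof.* Let $T=2^h$. Fix $D_r$ and number its $M=T^2$ subintervals of depth $r+2h$ from left to right. Let $f(b)$ be the value of $m_{r+2h}-m_r$ on subinterval $b$. Let $P_a$ be the probe that ends where subinterval $a$ ends. It contains subintervals $0,\dots,a$ and misses the others.

The vector $f(a-t)-f(a+t)$ is the difference of two averages of leaf vectors. Its inner product with $\varphi(P_a)$ is at least $2\gamma$ if $(a,t)$ does not wrap, and at least $-2$ in any case. By Lemma A.1,
$$2\gamma-8/T\le\mathbb E_a\langle\varphi(P_a),(Wf)(a)\rangle\le O(1/h)\,\|f\|.$$
Average over $D_r$ and apply Lemma B.3. ∎

### B.3 Proof of Theorem 2.2

*Lower bound.* Apply Proposition B.1 to the intervals of an optimal assignment, and give each vertex the vector of its interval. With probability $\lambda$, split the vertices by a random hyperplane [8]. Otherwise, place them independently and uniformly into three clusters.

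Two vertices with inner product $x$ share a cluster with probability
$$\lambda\left(1-\frac{\arccos x}\pi\right)+\frac{1-\lambda}3.$$
Since $\theta\ge0$, some $\lambda\in[\frac14,1]$ makes this equal to $\frac12$ at $x=\theta$. The derivative in $x$ is at least $1/(4\pi)$. So every edge satisfied by the intervals is satisfied by the clustering with probability at least $\frac12+\gamma/(4\pi)$.

*Upper bound for $s\ge2$.* We may assume that $k$ is large. Take the largest $h$ with $3\cdot2^{4h}\le k$, and let $r=\min\{s-1,h\}$. Give each pair of distinct members of $\mathcal F_{r,h}$ the sign determined by whether they intersect.

Consider the zero-sum game in which one player picks a pair, and the other picks a clustering and wins if it satisfies the pair. Let the value of the game be $\frac12+\gamma$. Suppose $\gamma>0$, and let an optimal strategy use clustering $\mathcal C$ with probability $p_{\mathcal C}$. Let $\mathcal C(I)$ be the cluster of $I$. The vectors
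$$\varphi(I)=\sum_{\mathcal C}\sqrt{p_{\mathcal C}}\;e_{\mathcal C,\mathcal C(I)}$$
form a $\gamma$-embedding with $\theta=\frac12$. Hence $\gamma=O(1/(h\sqrt r))$ by Lemma B.4.

By the minimax theorem, some probability distribution on pairs gives every clustering value at most $\frac12+\gamma$. Round its weights to multiples of $k^{-3}$ and apply Lemma A.2 with $d=1$ and $\varepsilon=1/k$. The resulting graph has $k^{O(1)}$ vertices, $\mathsf{OPT}_{k,s}=1$, and $\mathsf{CC}\le\frac12+\gamma+O(1/k)$.

*Upper bound for $s=1$.* Take the largest $T$ with $2M\le k$, where $M=T^2$. Use the intervals $L_a=[a-M,a]$ and $R_b=[b,b+M]$ for $a,b\in\mathbb Z_M$. They intersect if and only if $b\le a$. Sample $(a,t)$ and, with equal probability, output the positive edge $L_aR_{a-t}$ or the negative edge $L_aR_{a+t}$, with indices modulo $M$.

By Lemma A.1, a predictor of the form $B(L_a,R_b)=\langle x(a),y(b)\rangle$ has value
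$$\tfrac12+\tfrac12\mathbb E_a\langle x(a),(Wy)(a)\rangle\le\tfrac12+O(\|x\|\,\|y\|/\log k).\tag{5}$$
Clusterings have this form with unit vectors. Discarding the wrapping samples changes all values by $O(1/T)$ and makes the interval assignment conflict-free. We remove the weights as before. ∎

## C Algorithms

### C.1 The relaxation

**Lemma C.1.** *Let $N=\lceil\log_2k\rceil+1$ and $\kappa=1/(6N+1)$. For any $k$ intervals there are unit vectors $x_I,y_I$ such that $\langle x_I,y_J\rangle=\kappa$ if $I\cap J\ne\emptyset$, and $\langle x_I,y_J\rangle=-\kappa$ otherwise.*

*Proof.* We use the standard dyadic decomposition. Note that
$$\mathbb 1(I\cap J\ne\emptyset)=\mathbb 1(\min J\in I)+\mathbb 1(\min I\in J\setminus\{\min J\}).$$
Rank the left endpoints. Every range of ranks is a disjoint union of at most $2N$ dyadic ranges, and every rank lies in $N$ dyadic ranges. So the right side is an inner product of two vectors of squared norm at most $3N$. Twice this quantity minus one is an inner product of vectors of squared norm at most $6N+1$. Pad with private coordinates and normalize. ∎

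Our semidefinite program has unit vectors $x_v,y_v$ for all $v\in V$. For each ordered pair $(u,v)$ forming an edge of sign $\sigma_{uv}$, let $z_{uv}=\sigma_{uv}\langle x_u,y_v\rangle/\kappa$. We require $|z_{uv}|\le1$ and maximize the average of $(1+z_{uv})/2$. By Lemma C.1, the optimum is at least $\mathsf{OPT}_k(G)\ge\frac12$. As usual, we ignore the negligible numerical error in solving the program.

Suppose that a rounding satisfies each edge with probability
$$\tfrac12+\tfrac12\big(\psi(z_{uv})+\psi(z_{vu})\big),\tag{6}$$
where $\psi$ is odd and $\delta z\le\psi(z)\le z/2$ on $[0,1]$ for some $\delta>0$. Treating $z\ge0$ and $z<0$ separately gives $\frac12+\psi(z)\ge(\frac12+\delta)\frac{1+z}2$ on $[-1,1]$. So the expected value is at least $(\frac12+\delta)\mathsf{OPT}_k(G)$.

### C.2 Proof of Theorem 2.3

Let $I_-,I_+\in H$ be disjoint intervals that both meet $I_0\in H$. Draw a standard Gaussian vector $g$, and flip an independent fair coin for each vertex $v$.

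- On heads, assign $I_+$ if $\langle g,x_v\rangle>0$, and $I_0$ otherwise.
- On tails, assign $I_-$ if $\langle g,y_v\rangle<0$, and $I_0$ otherwise.

The intervals of $u$ and $v$ are disjoint with probability
$$\frac18-\frac{\arcsin\langle x_u,y_v\rangle+\arcsin\langle x_v,y_u\rangle}{8\pi}.$$
Use this rounding with probability $4/13$. Otherwise, assign three pairwise disjoint intervals independently and uniformly. Since $\frac4{13}\cdot\frac18+\frac9{13}\cdot\frac23=\frac12$, we obtain (6) with $\psi(z)=\arcsin(\kappa z)/(13\pi)$. Thus $\delta=\Omega(1/\log k)$.

For the upper bound, use the instance from (5). An assignment to $H$ has the required form: let $x(a)\in\mathbb R^H$ indicate the interval assigned to $L_a$, and let $y(b)$ indicate all members of $H$ that meet the interval assigned to $R_b$. Then $\|x\|\,\|y\|\le\sqrt{|H|}$. We remove the weights by Lemma A.2 with $d=2$. ∎

### C.3 Proof of Theorem 2.4(1)

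Replace $d$ by the largest odd integer that is at most $\min\{d,\kappa^{-2}\}$. This is harmless, since we may place all centers in a subspace.

Using the same $d$ independent random hyperplanes, turn all $x_v,y_v$ into sign vectors $\bar x_v,\bar y_v\in\{\pm1\}^d$. Declare each vertex *wide* or *narrow* by a fair coin. A wide vertex gets the closed ball with center $\Lambda\bar x_v$ and radius $\Lambda\sqrt d$, for a large $\Lambda$. Narrow vertices get pairwise disjoint tiny balls near the points $\bar y_v$.

All wide balls contain the origin. A wide $u$ meets a narrow $v$ if and only if $\langle\bar x_u,\bar y_v\rangle>0$.

Let $b(\xi)$ be the expected majority of $d$ independent signs of mean $\xi$. Then (6) holds with $\psi(z)=\frac14b\big(\frac2\pi\arcsin(\kappa z)\big)$. The derivative
$$b'(\xi)=d\binom{d-1}{(d-1)/2}\left(\frac{1-\xi^2}4\right)^{(d-1)/2}$$
is at most $\sqrt d$, and it is $\Omega(\sqrt d)$ for $|\xi|\le d^{-1/2}$. As $\kappa\le d^{-1/2}$, we get $\Omega(\kappa\sqrt d)\,z\le\psi(z)\le z/4$ on $[0,1]$. ∎

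## D Hardness Result

A *unique game* has a bipartite vertex set, an alphabet $[R]$, and a multiset of constraints $(u,v,\pi)$ with permutations $\pi$ of $[R]$. A labeling $\ell$ satisfies a constraint if $\pi(\ell(u))=\ell(v)$.

We use the Unique Games Theorem [17] in this standard form. For every fixed $\delta>0$, there are an $R$ and a polynomial-time reduction from 3SAT to unique games. It maps satisfiable formulas to games of value at least $1-\delta$, and unsatisfiable ones to games of value at most $\delta$.

### D.1 Construction

We may assume that $k$ is large. Let $T=\lfloor(k/3)^{1/4}\rfloor$, $M=T^2$, $\Omega=\mathbb Z_M^2$ and $\Omega'=\{1,2\}\times\mathbb Z_M$. We identify $(a_1,a_2)\in\Omega$ with the interval $[-a_1-1,a_2+1]$. We identify $(1,b)$ and $(2,b)$ with the one-point intervals at $-b-1$ and $b+1$. These are at most $k$ intervals.

For a sign $\sigma=\pm1$, define a distribution $\mu_\sigma^0$ on $\Omega\times\Omega'$ as follows. Choose $(a_1,a_2)$ and $j\in\{1,2\}$ uniformly, choose $t$ as in Appendix A, and output
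$$\big((a_1,a_2),\ (j,\ a_j-\sigma t\bmod M)\big).$$
Both marginals are uniform. Unless $(a_j,t)$ wraps, the two intervals satisfy an edge of sign $\sigma$. Let $\mu_\sigma$ sample from $\mu_\sigma^0$ with probability $1-1/T$, and uniformly from $\Omega\times\Omega'$ otherwise.

Replace each left vertex $u$ of the game by a *table* $\{u\}\times\Omega^R$, and each right vertex $v$ by a table $\{v\}\times(\Omega')^R$. To sample an edge, choose a constraint $(u,v,\pi)$ and a sign $\sigma$ uniformly. Draw $(x_i,y_{\pi(i)})\sim\mu_\sigma$ independently for all $i\in[R]$, and join $(u,x)$ to $(v,y)$ with sign $\sigma$. The sampling probabilities are the edge weights.

### D.2 Structural lemmas

Let $(U_\sigma g)(x)=\mathbb E_{\mu_\sigma}[g(y)\mid x]$, acting on mean-zero functions $g:\Omega'\to\mathbb R$.

**Lemma D.1.** $\|U_\sigma\|\le3/4$ *and* $\|U_+-U_-\|=O(1/\log k)$.

*Proof.* Up to a factor $1-1/T$, we have $(U_\sigma g)(a_1,a_2)=\frac12\sum_j\mathbb E_t\,g(j,a_j-\sigma t)$. This has mean zero, and its two summands are independent. So its squared norm is at most $\frac14\sum_j\|g(j,\cdot)\|^2=\frac12\|g\|^2$. The second claim follows from Lemma A.1. ∎

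The next lemma lets us replace a predictor by an approximation under the uniform measure.

**Lemma D.2.** *For all $k,d$ and $\varepsilon>0$ there is a $\beta>0$, independent of $R$, with the following property. If two 0/1 matrices $B,B'$ on $\Omega^R\times(\Omega')^R$ have VC dimension at most $d$ and differ in at most a $\beta$ fraction of entries, then $\mu_\sigma^R(B\ne B')\le\varepsilon$ for both signs.*

*Proof.* Let $\nu_\lambda=\lambda\mu_\sigma^0+(1-\lambda)\cdot\text{uniform}$ and $p=8d$. Let $(Uh)(x)=\mathbb E[h(y)\mid x]$ under $\nu_\lambda^R$. This operator composes the noise operator that keeps each coordinate with probability $\lambda$ with an $L^p$ contraction. By hypercontractivity [16, Chapter 10], there is a $\lambda_0>0$, independent of $R$, such that $\|Uh\|_p\le\|h\|_2$ for all $\lambda\le\lambda_0$.

We first show that for such $\lambda$,
$$\nu_\lambda^R(B\ne B')=O\big(\nu_0^R(B\ne B')^{1/5}\big).\tag{7}$$
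Let $h_x(y)=\mathbb 1(B(x,y)\ne B'(x,y))$, let $b=\nu_0^R(B\ne B')>0$, and put $\zeta=b^{2/5}$. At most a $b/\zeta^2=b^{1/5}$ fraction of the rows have $\|h_x\|>\zeta$.

By (1) applied to $B$ and $B'$, the other rows have $2^{-j}\zeta$-nets $\mathcal N_j$ of size at most $(C'2^j/\zeta)^{4d}$, for an absolute constant $C'$. Take $\mathcal N_0=\{0\}$, and link each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j-1}$. Each of these rows is a finite sum of link differences, one for each $j$. Bounding a maximum by an $\ell_p$ norm, these rows contribute at most
$$\sum_{j\ge1}|\mathcal N_j|^{1/p}\,2^{1-j}\zeta=O(\sqrt\zeta)$$
to $\mathbb E_x(Uh_x)(x)$. This proves (7).

Now choose $\lambda\le\lambda_0$ and an integer $J$ with $(1-\lambda)^J=1/T$. Let $b_j=\nu^R_{1-(1-\lambda)^j}(B\ne B')$. Freeze each coordinate with probability $1-(1-\lambda)^j$ to a sample of $\mu_\sigma^0$. Sampling the other coordinates from $\nu_0$ gives $b_j$, and sampling them from $\nu_\lambda$ gives $b_{j+1}$.

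Freezing passes to submatrices, so it does not increase the VC dimension. Hence (7) and Jensen's inequality give $b_{j+1}=O(b_j^{1/5})$. Since $b_J=\mu_\sigma^R(B\ne B')$ and $J$ is independent of $R$, the lemma follows. ∎

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. We write $\mathbb E_A$ for the expectation over jointly Gaussian vectors $x,y$, each standard and finite-dimensional, with $\mathbb E[xy^\top]=A$. Matrix norms are operator norms.

**Lemma D.3.** *Let $B\in\{0,1\}^{m\times m}$ have VC dimension at most $d$, and let $F,F'$ be measurable maps into $\Delta_m$. Put $\Gamma(A)=\mathbb E_A[F(x)^\top BF'(y)]$. If $\|A_+\|,\|A_-\|\le3/4$, then*
$$|\Gamma(A_+)-\Gamma(A_-)|=O(\sqrt d)\,\|A_+-A_-\|.$$

*Proof.* We bound the directional derivatives of $\Gamma$. Differentiating the Gaussian density at $A=0$ in direction $K$ gives
$$\mathbb E_x\sum_aF_a(x)\langle x,Kv_a\rangle,\qquad\text{where }v_a=\mathbb E_y\big[y\,(BF'(y))_a\big].$$
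By the inequalities of Bessel and Jensen,
$$\|v_a-v_{a'}\|^2\le\sum_b\mathbb E[F'_b]\,(B_{ab}-B_{a'b})^2.$$
So (1) bounds the covering numbers of $\{v_a\}$, and this set has diameter at most $1$. Dudley's entropy bound [5] yields
$$\mathbb E_x\max_a\langle x,Kv_a\rangle\le O(\|K\|)\int_0^1\sqrt{2d\log(C/\zeta)}\,d\zeta=O(\sqrt d\,\|K\|).$$
The same holds for $-K$. This bounds the derivative at $0$, uniformly in $F$ and $F'$.

For general $\|A\|\le3/4$, pad and rotate the two spaces so that $A$ is square, diagonal and non-negative. Write
$$x=A^{1/2}z+(I-A)^{1/2}x',\qquad y=A^{1/2}z+(I-A)^{1/2}y',$$
with independent standard Gaussians $z,x',y'$. Moving $A$ in direction $K$ amounts to moving the cross-covariance of $(x',y')$ from $0$ in direction $(I-A)^{-1/2}K(I-A)^{-1/2}$. This matrix has norm at most $4\|K\|$. Conditioning on $z$, the previous bound applies. Finally, integrate along the segment from $A_-$ to $A_+$. ∎

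It remains to pass to Gaussian space, by a standard argument [14, 11]. Fix orthonormal bases of the mean-zero functions on $\Omega$ and on $\Omega'$. Let $A_\sigma$ be block diagonal, with $R$ copies of the matrix of $U_\sigma$.

For a vector-valued function with Efron–Stein decomposition $F=\sum_SF_S$, let
$$\mathrm{Inf}_i^{\le D}(F)=\sum_{S\ni i,\ |S|\le D}\|F_S\|^2.$$
If $F$ maps into $\Delta_m$, these influences sum to at most $D$.

**Lemma D.4.** *For all $k,m$ and $\varepsilon>0$ there are $D$ and $\tau>0$, independent of $R$, with the following property. Let $F:\Omega^R\to\Delta_m$ and $F':(\Omega')^R\to\Delta_m$ satisfy $\min\{\mathrm{Inf}_i^{\le D}(F),\mathrm{Inf}_i^{\le D}(F')\}\le\tau$ for all $i$. Then there are maps $\tilde F,\tilde F'$ from Gaussian space into $\Delta_m$ such that, for all $a,b,\sigma$,*
$$\big|\mathbb E_{\mu_\sigma^R}[F_aF'_b]-\mathbb E_{A_\sigma}[\tilde F_a\tilde F'_b]\big|\le\varepsilon.$$

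*Proof.* We use the following invariance principle [14, Theorem 4.1]. Fix a finite probability space, integers $D,m$, and a $C^3$ function $\Psi:\mathbb R^m\to\mathbb R$ with bounded third derivatives. Let $Q$ be an $\mathbb R^m$-valued multilinear polynomial in the basis functions of independent coordinates, with degree at most $D$, norm at most $1$, and influences at most $\tau_1$. Then replacing the basis functions by independent standard Gaussians changes $\mathbb E\Psi(Q)$ by $o(1)$ as $\tau_1\to0$, uniformly in the number of coordinates.

This also applies to $\Psi=\operatorname{dist}(\cdot,\Delta_m)^2$. Its gradient is Lipschitz, so convolution with a narrow Gaussian approximates it uniformly by functions with bounded third derivatives.

By Lemma D.1, the term indexed by $S$ in the Efron–Stein expansion of $\mathbb E[F_aF'_b]$ has absolute value at most $(3/4)^{|S|}\|F_S\|\|F'_S\|$. We modify both functions in four steps, none of which depends on $\sigma$.

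1. Apply the noise operator that resamples each coordinate with probability $\xi$. The correlations change by $O(\xi)$.
2. Average each function over the at most $D/\tau_1$ coordinates whose original low-degree influence exceeds $\tau_1$, where $\tau_1>\tau$. On these coordinates the other function has low-degree influence at most $\tau$. By Cauchy–Schwarz, the correlations change by at most $(3/4)^D+2\sqrt{D\tau/\tau_1}$. Both functions still map into $\Delta_m$.
3. Truncate to degree $D$, which moves each function by at most $(1-\xi)^D$ in $L^2$. Then substitute Gaussians with cross-covariance $A_\sigma$. The substitution preserves all correlations exactly.
4. Project pointwise onto $\Delta_m$. By the invariance principle, the squared $L^2$ distance moved is at most $(1-\xi)^{2D}+o(1)$ as $\tau_1\to0$.

Choosing $\xi$, $D$, $\tau_1$ and $\tau$ in this order makes the total error at most $\varepsilon$. ∎

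### D.3 Proof of Theorem 2.4(2)

Let $\varepsilon=1/T$ and take $\beta$ from Lemma D.2. Choose $\zeta\in(0,1]$ with $8\zeta^2\le\beta$, and let $m=2^{\lceil(C/\zeta)^{2d}\rceil}$. Take $D$ and $\tau$ from Lemma D.4 for error $\varepsilon/m^2$. We start from a unique game with $\delta=\varepsilon\min\{1,(\tau/D)^2\}$.

*Completeness.* Let $\ell$ be a labeling of value at least $1-\delta$. Assign the interval $x_{\ell(u)}$ to $(u,x)$ and the interval $y_{\ell(v)}$ to $(v,y)$. This uses at most $k$ intervals and has value at least $1-\delta-3/T$.

*Soundness.* Suppose that the game has value at most $\delta$, and let $B$ be a predictor of VC dimension at most $d$.

For each game vertex $w$, restrict *all* rows of $B$ to the table of $w$, and take a $\zeta$-net under the uniform measure. By (1), the sets in the net partition the table into at most $m$ parts. Let $F^w$ map each table entry to the basis vector of its part, and let
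$$L_w=\{i:\mathrm{Inf}_i^{\le D}(F^w)>\tau\}.$$
This list depends only on $w$, and $|L_w|\le D/\tau$.

Call a constraint $(u,v,\pi)$ *bad* if $\pi(L_u)\cap L_v\neq\emptyset$. Choosing random labels from the non-empty lists satisfies each bad constraint with probability at least $(\tau/D)^2$. So at most an $\varepsilon$ fraction of the constraints are bad.

Fix a constraint that is not bad, and rename the coordinates so that $\pi$ is the identity. Let $B_0$ be the submatrix of $B$ between its two tables. Each row and each column of $B_0$ is within distance $\zeta$ of a function that is constant on parts. Hence $B_0$ is within distance $2\zeta$ of the matrix $\bar B_0$ obtained by averaging over pairs of parts.

Choose an independent uniform representative of each part. Let $B'(x,y)$ be the entry of $B_0$ at the representatives of $x$ and $y$. The expected fraction of entries where $B'$ and $B_0$ differ is $2\|B_0-\bar B_0\|^2\le8\zeta^2$. Fix a choice for which this fraction is at most $\beta$.

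We have $B'(x,y)=F^u(x)^\top\hat B\,F^v(y)$ for a submatrix $\hat B$ of $B$, padded by repeated rows and columns if necessary. In particular, $\hat B$ and $B'$ have VC dimension at most $d$. Applying Lemmas D.2, D.4, D.3 and D.1 in turn gives
$$\mathbb E_{\mu_+^R}B_0-\mathbb E_{\mu_-^R}B_0\le4\varepsilon+O(\sqrt d)\,\|A_+-A_-\|=O(\sqrt d/\log k).$$
The value of $B$ on the edges of this constraint is $\frac12$ plus half of the left side. Including the bad constraints, the value of $B$ is at most $\frac12+O(\sqrt d/\log k)$.

Finally, $k$, $d$ and $R$ are fixed, so the edge weights scale to polynomially bounded integers. Lemma A.2, applied with $\varepsilon=1/T$, produces the required simple signed graph. ∎
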